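# On large deviations of semi-supervised estimation under exponential tilt mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a correctly specified logistic regression is fitted to $n$ labeled observations, and that $N-n$ unlabeled observations are also available. If the two samples have equal class proportions, the unlabeled data are known not to reduce the asymptotic variance. We show that this conclusion fails for the probabilities of errors of fixed size. We construct an estimator that equals the exponential tilt mixture estimator with probability tending to one. Its error exponents are never smaller than those of any consistent supervised estimator. Under a nondegeneracy condition they are strictly larger, for every contrast and all but one tolerance. A matching lower bound, valid for all estimators, identifies the best locally uniform improvement at a small tolerance $\epsilon$ as an explicit constant times $\epsilon^6$. At a fixed tolerance, an example shows that the exponent can be multiplied by nearly $N/n$, as if every observation were labeled.

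## 1 Introduction

A basic question in semi-supervised learning is whether unlabeled predictors can help to estimate a regression model that is correctly specified. When the two samples come from the same population, the usual answer is no. The predictors are ancillary, and the unlabeled data do not enter the likelihood for the regression coefficients.

Tian, Zhang and Tan (2023) made this answer precise for exponential tilt mixture (ETM) models (Qin, 1999; Zhang and Tan, 2020). If the class proportions are restricted to be equal, their Proposition 2 shows that the ETM estimator of the logistic coefficients is identical to the supervised estimator. If the proportions are estimated separately but happen to be equal, their Proposition 4 gives equal asymptotic variances. Xu, Witten and Shojaie (2025) proved more generally that unlabeled data from the same population cannot lower the efficiency bound of a well-specified parameter. Known benefits under correct specification arise in other settings. These include Gaussian regression under quadratic loss (Brown, 1990), high dimensions (Azriel, 2019), and particular concept classes (Golovnev, Pál and Szörényi, 2019).

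Asymptotic variances describe errors of order $n^{-1/2}$. Errors of fixed size are described by exponential rates (Bahadur, 1960). Kester and Kallenberg (1986) showed that the maximum likelihood estimator (MLE) has the optimal rate in convex exponential families, whereas curved families generally have no optimal estimator. Fu (1982) and Akahira (2010) studied the gap between the MLE and pointwise bounds in curved models. Such a gap does not show that a single estimator improves on the MLE everywhere.

In this article, we construct such an estimator for ETM models under random sampling, and we determine how large the improvement can be. There are three findings, which to our knowledge are new.

- Unlabeled data strictly improve the optimal supervised error exponents, with no loss at any parameter value (Proposition 2).
- At equal class proportions, the best locally uniform gain in the exponent is $(1-n/N)\tau^2\epsilon^6/72$ to leading order, for an explicit $\tau>0$. Our estimator attains it (Proposition 3).
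- At equal class proportions, a consistent estimator can multiply the exponent by at most $N/n$. Our estimator comes arbitrarily close to this factor in an example (Proposition 4).

Proofs are given in the Supplement. We write $P[g]=\int g\,dP$, $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(p\|p')$ for its Bernoulli version. Let $A(u)=\log(1+e^u)$.

## 2 Exponential tilt mixture model and supervised error exponents

### 2.1 Random sampling setup

Let $x$ range over a compact set $\mathcal X\subset\mathbb R^d$, and put $z=(1,x^T)^T$. The labeled pairs $(x_i,y_i)$, $i\le n$, are drawn independently with
$$x\sim P,\qquad \Pr(y=1\mid x)=p_\beta(x)=A'(z^T\beta).$$
Denote this joint law by $P\otimes p_\beta$. Here $\beta=(\beta_0,\beta_1^T)^T$ is the logistic parameter, called $\beta^c$ by Tian et al. (2023). It lies in a compact convex set $B$. The law $P$ is unknown, with $P[zz^T]$ nonsingular.

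Let $\rho_\ell$ and $\rho_u$ be the class proportions in the labeled and unlabeled populations, and let $\delta=\operatorname{logit}\rho_u-\operatorname{logit}\rho_\ell$. Under the ETM model, the unlabeled predictors $x_{n+1},\dots,x_N$ are an independent sample from
$$dG_u\propto(1-p_\beta+p_\beta e^\delta)\,dP .$$
Assume $\delta\in\Delta$. We use the two random sampling cases of Tian et al. (2023).

- In **case M1**, the proportions are restricted to be equal, so $\Delta=\{0\}$.
- In **case M2**, they may differ, and $\Delta$ is a compact interval with $0$ in its interior.

Write $\theta=(\beta,\delta)\in\Theta=B\times\Delta$ and $\xi=(\beta,\delta,P)$. We let $n\to\infty$ with $\gamma=(N-n)/n>0$ fixed, and put $\lambda=\gamma/(1+\gamma)=1-n/N$.

For a function $W$ of $x$, define
$$\Lambda_n(W)=\frac1n\max_{c\in\mathbb R}\Big[\sum_{i>n}\{c+W(x_i)\}-\sum_{i\le N}A\{c+W(x_i)\}\Big].$$
Up to a constant, $n\Lambda_n(W)$ is the profile nonparametric log-likelihood of two predictor samples whose density ratio is proportional to $e^W$ (Qin, 1998). For $b\in B$ and $\vartheta=(t,\zeta)\in\Theta$, put
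$$W_{b,\vartheta}(x)=A(z^Tt+\zeta)-A(z^Tb)-p_b(x)\,z^T(t-b).\tag{1}$$

The supervised MLE $\tilde\beta$ maximizes $\ell_n(t)=n^{-1}\sum_{i\le n}\{y_iz_i^Tt-A(z_i^Tt)\}$ over $B$. The ETM estimator $\hat\beta$ is the $t$-component of a maximizer of $\ell_n(t)+\Lambda_n(W_{t,\vartheta})$ over $\Theta$. In case M1, $W_{t,\vartheta}=0$, and hence $\hat\beta=\tilde\beta$.

### 2.2 Supervised estimation

The error exponent of an estimator $T$ on a set $C$ is
$$e_\xi(T;C)=\liminf_{n\to\infty}-\frac1n\log{\Pr}_\xi(T\in C).$$
Larger values are better. Define
$$K_{b,\beta}(x)=\mathrm{kl}\{p_b(x)\|p_\beta(x)\},\qquad I_\xi(b)=-\log P[e^{-K_{b,\beta}}].$$
The following benchmark adapts the results of Bahadur (1960) and Kester and Kallenberg (1986) to our model. It is not a new principle.

**Proposition 1.** *(i) For every closed $C\subset B$, $e_\xi(\tilde\beta;C)\ge\min_C I_\xi$.*

*(ii) Let $T$ use only the labeled data and be consistent at every $(\beta,P)$. For every open set $O$ that meets $B$,*
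$${\Pr}_\xi(T\in O)\ge\exp\Big\{-n\inf_{O\cap B}I_\xi-o(n)\Big\}.$$

For a contrast $v\ne0$ and a tolerance $\epsilon>0$, consider the tail $C=\{b:v^T(b-\beta)\ge\epsilon\}$. We always assume that its interior meets $B$. By Proposition 1, the optimal supervised exponent is
$$e^0_\xi(v,\epsilon)=\min_{C\cap B}I_\xi,$$
and $\tilde\beta$ attains it. Define the *gain* of any estimator $T$ by
$$\Gamma_\xi(T;v,\epsilon)=e_\xi(T;C)-e^0_\xi(v,\epsilon).$$
In case M1, every gain of the ETM estimator is zero.

## 3 Semi-supervised error exponents

### 3.1 A min–max estimator

The construction is motivated by how a large supervised error occurs. The most likely way to obtain $\tilde\beta\approx b$ is for the labeled data to resemble a sample from $P^{(b)}\otimes p_b$, where
$$dP^{(b)}\propto e^{-K_{b,\beta}}\,dP .$$
Such a sample is short of the predictors that would distinguish $b$ from $\beta$. A supervised method cannot notice this, because $P^{(b)}\otimes p_b$ belongs to the model. The unlabeled sample reveals it, because
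$$dG_u/dP^{(b)}\propto\exp(W_{b,\theta}).\tag{2}$$
Thus an estimation error creates an exponential tilt between the two predictor samples, even when $\delta=0$. The shape of this tilt carries information about $\beta$.

We combine the logistic score with the profile likelihood for this tilt:
$$\kappa_n(b,\vartheta)=\frac1n\sum_{i\le n}\{y_i-p_b(x_i)\}z_i^T(t-b)+\Lambda_n(W_{b,\vartheta}).$$
Let $\bar\beta$ be any measurable solution of
$$\min_{b\in B}\ \max_{\vartheta\in\Theta}\ \kappa_n(b,\vartheta).\tag{3}$$
Our estimator is
$$\check\beta=\begin{cases}\hat\beta,&|\bar\beta-\hat\beta|\le n^{-1/5},\\ \bar\beta,&\text{otherwise}.\end{cases}\tag{4}$$
It depends on neither $v$ nor $\epsilon$. Min–max rules also occur in the large deviation decision theory of Puhalskii and Spokoiny (1998). Criterion (3) is designed to preserve the entire supervised rate function.

### 3.2 Improvement at fixed tolerances

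Call $\xi$ *regular* if $\beta_1\ne0$ and the support of $P$ has nonempty interior.

**Proposition 2.** *In case M1 or M2, for every $\xi$ there is a lower semicontinuous function $\check I_\xi$ on $B$ such that $e_\xi(\check\beta;C)\ge\min_C\check I_\xi$ for all closed $C\subset B$. Moreover:*

*(i) $\check I_\xi\ge I_\xi$. Hence all gains of $\check\beta$ are nonnegative.*

*(ii) If $\xi$ is regular, then $\check I_\xi(b)>I_\xi(b)$ for every $b\notin\{\beta,0\}$. Consequently,*
$$\Gamma_\xi(\check\beta;v,\epsilon)>0\qquad\text{whenever }\epsilon\ne-v^T\beta .$$

*(iii) $\Pr_\xi(\check\beta=\hat\beta)\to1$.*

By (iii), $\check\beta$ inherits the limiting distribution of the ETM estimator, including its variance reduction under unequal proportions. By (ii), its tail probabilities are exponentially smaller than those of every consistent supervised estimator, also under equal proportions. The exception at $b=0$ comes from the symmetry $K_{0,\beta}=K_{0,-\beta}$, which hides the sign of $\beta$.

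### 3.3 Best possible improvement at small tolerances

Fix a regular $\xi=(\beta,0,P)$ with $\beta$ interior to $B$, and fix $v\neq 0$. Put
$$\eta=z^T\beta,\qquad H=P[A''(\eta)zz^T],\qquad f=\frac{z^TH^{-1}v}{v^TH^{-1}v},$$
and define
$$\tau^2=\min_{a,a'}\operatorname{var}_P\big\{A'''(\eta)f^3-aA''(\eta)f^2-a'A'(\eta)\big\},\qquad c_*=\frac{\lambda\tau^2}{72}.\tag{5}$$
In case M1, $a'$ is fixed at zero. In case M2, it is free.

A *local sequence* is a sequence $(\xi_k,v_k,\epsilon_k)$ such that $\epsilon_k\to0$, $v_k=\pm v$, $\beta_k\to\beta$, $\delta_k=o(\epsilon_k^2)$, and $P_k\to P$ weakly.

**Proposition 3.** *In case M1 or M2, $c_*>0$ and the following hold.*

*(i) Along every local sequence,*
$$\liminf_k\ \epsilon_k^{-6}\,\Gamma_{\xi_k}(\check\beta;v_k,\epsilon_k)\ge c_* .$$

*(ii) For every semi-supervised estimator $T$, there is a local sequence along which*
$$\limsup_k\ \epsilon_k^{-6}\,\Gamma_{\xi_k}(T;v_k,\epsilon_k)\le c_* .$$

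*(iii) If all gains of $T$ are nonnegative throughout the model, then at $\xi$ itself,*
$$\limsup_{\epsilon\downarrow0}\ \epsilon^{-6}\,\Gamma_\xi(T;v,\epsilon)\le2c_* .$$

Parts (i) and (ii) determine both the order and the constant of the best locally uniform gain. Part (ii) assumes neither consistency nor regularity of $T$. Since $e^0_\xi(v,\epsilon)\sim\epsilon^2/(2v^TH^{-1}v)$, the relative gain is of order $\epsilon^4$. This is why a comparison of variances cannot detect it.

Formula (5) also separates cases M1 and M2, which have the same asymptotic variance at $\delta=0$. Knowing that the proportions are equal increases $c_*$, unless the optimal $a'$ in case M2 is zero.

## 4 An example with the largest possible gain

At a fixed tolerance, the improvement need not be small.

**Proposition 4.** *Consider case M1.*

*(i) On every tail, the exponent of any consistent semi-supervised estimator is at most $(N/n)\,e^0_\xi(v,\epsilon)$.*

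*(ii) Let $d=1$, $B=[-1,1]^2$, $\beta=(0,-1/2)^T$, and let $P$ be uniform on $\mathcal X=\{0,M\}$. For the tail $C=\{b:b_1\ge1/2\}$, as $M\to\infty$,*
$$e_\xi(\hat\beta;C)\to\log2,\qquad e_\xi(\check\beta;C)\to\frac Nn\log2 .$$

In this example, the ETM estimator ignores the unlabeled data. The exponent of $\check\beta$ approaches that of logistic regression with all $N$ labels observed.

## 5 Conclusion

At equal class proportions, unlabeled data leave the asymptotic variance of logistic regression unchanged but improve its error exponents. The best locally uniform gain at small tolerances is $c_*\epsilon^6$, and the supremum of the improvement factor is $N/n$.

These results concern exponential rates with bounded predictors and a compact parameter set. They do not assert dominance at a given sample size. Under unequal proportions, we have compared exponents with supervised estimators only, and not with the ETM estimator. Outcome-stratified sampling remains to be studied.

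---

# Supplementary Material

## I Technical details for Sections 2.2 and 3.2

### I.1 Preparation

Let $\Omega$ be the weakly compact space of pairs $\omega=(Q,R)$, where $Q$ is a law on $\mathcal X\times\{0,1\}$ and $R$ is a law on $\mathcal X$. Let $\omega_n$ be the pair of empirical laws, and put
$$J_\xi(\omega)=\mathrm{KL}(Q\|P\otimes p_\beta)+\gamma\,\mathrm{KL}(R\|G_u).$$
We use three standard facts.

- **Sanov's bound** (Dembo and Zeitouni, 1998, Theorem 6.2.10, applied to two independent samples). The function $J_\xi$ is lower semicontinuous. For closed $E\subset\Omega$, $\liminf -n^{-1}\log\Pr_\xi(\omega_n\in E)\ge\min_EJ_\xi$.
- **Change of measure.** Suppose that $J_\xi(\omega)<\infty$ and that, along a subsequence, events $E_n$ have probability at least $1/2$ under sampling from $\omega$. Then $\Pr_\xi(E_n)\ge\exp\{-nJ_\xi(\omega)-o(n)\}$ along that subsequence. This follows from the law of large numbers for the log-likelihood ratio.
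- **Danskin's theorem** (Danskin, 1967). Suppose that $F(b,\vartheta)$ and $\nabla_bF$ are continuous and $\Theta$ is compact. The derivative of $\min_\vartheta F(b,\vartheta)$ in direction $u$ is the minimum of $u^T\nabla_bF$ over the minimizers $\vartheta$. We call these minimizers *active*.

Differentiation gives
$$\nabla I_\xi(b)=P^{(b)}[A''(z^Tb)zz^T](b-\beta).\tag{S1}$$
Thus $I_\xi$ increases strictly along rays from $\beta$, is bounded below by a positive multiple of $|b-\beta|^2$, and has Hessian $H$ at $\beta$. Its Hessian is continuous in $(b,\beta,P)$, and the lower bound is locally uniform in $(\beta,P)$.

For $\omega\in\Omega$, let $Q_X$ be the predictor marginal of $Q$, and put
$$q(x)=Q(y=1\mid x),\qquad \mu=Q_X+\gamma R,\qquad \pi=\gamma\,dR/d\mu .$$
Suppressing $\omega$, define
$$S(b)=Q[(y-p_b)z],\qquad L(b)=Q_X[\mathrm{kl}(q\|p_b)],$$
$$D(W)=\min_c\mu[\mathrm{kl}\{\pi\|A'(c+W)\}],\qquad F(b,\vartheta)=(b-t)^TS(b)+D(W_{b,\vartheta}).$$
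Up to a term depending only on $\omega$, $-F$ equals
$$\kappa_\omega(b,\vartheta)=(t-b)^TS(b)+\max_c\big\{\gamma R[c+W_{b,\vartheta}]-\mu[A(c+W_{b,\vartheta})]\big\},$$
and $\kappa_{\omega_n}=\kappa_n$.

The optimal $c$ is unique. Writing $\sigma=A'(c+W)$ at this value, the intercept equation and Pinsker's inequality give
$$\mu[\sigma-\pi]=0,\qquad \mu[(\sigma-\pi)^2]\le D(W)/2.\tag{S2}$$
The first equation implies $|c-\log\gamma|\le\sup|W|$. Hence $\kappa_\omega(b,\vartheta)$ is jointly continuous in $(\omega,b,\vartheta)$. Using $Q_X=(1-\pi)\mu$, we also obtain
$$\nabla_bF=S(b)+\mu[(1-\sigma)A''(z^Tb)zz^T](t-b),\tag{S3}$$
$$\nabla_tF=-S(b)+\mu[(\sigma-\pi)\{A'(z^Tt+\zeta)-p_b\}z].\tag{S4}$$

Let $V(\omega)=\max_b\min_\vartheta F(b,\vartheta)$, and let $\mathcal T(\omega)$ be the set of maximizing $b$. Then $\bar\beta\in\mathcal T(\omega_n)$. The graph of $\mathcal T$ is closed, by continuity of $\kappa$.

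**Lemma S1.** *For all $\omega$, $V(\omega)\ge0$. For all $\omega$, $\xi$ and $b$,*
$$J_\xi(\omega)=I_\xi(b)+L(b)+(b-\beta)^TS(b)+\mathrm{KL}(Q_X\|P^{(b)})+\gamma\,\mathrm{KL}(R\|G_u),\tag{S5}$$
$$J_\xi(\omega)\ge I_\xi(b)+L(b)+F(b,\theta).\tag{S6}$$
*Equality in (S6) implies $\mu=P^{(b)}+\gamma G_u$.*

**Lemma S2.** *Let $\xi$ be regular.*

*(i) Suppose that $W_{b,\vartheta}-W_{b,\theta}$ is constant $P$-almost surely. If $b_1\ne0$, then $t=\beta$. If $b_1=0$ and $b_0\ne0$, then $t_1=\beta_1$.*

*(ii) Suppose that $A'''(\eta)g_3+A''(\eta)g_2+a'A'(\eta)$ is constant $P$-almost surely, where $\eta=z^T\beta$ and $g_2,g_3$ are polynomials in $x$. Then $g_3=g_2=0$ and $a'=0$.*

### I.2 Proof of Proposition 1

If $b$ maximizes the logistic likelihood under $Q$, convexity of $B$ gives $(b-\beta)^TS(b)\ge0$. By (S5), $J_\xi(\omega)\ge I_\xi(b)$. The set of $\omega$ having such a maximizer in $C$ is closed, so Sanov's bound proves (i).

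For (ii), take $b\in O\cap B$ and $\omega=(P^{(b)}\otimes p_b,G_u)$. Under $\omega$, consistency gives $\Pr(T\in O)\to1$. By (S5), $J_\xi(\omega)=I_\xi(b)$. Apply change of measure and take the infimum over $b$. ∎

### I.3 Proof of Proposition 2

Define
$$\check I_\xi(b)=\min\{J_\xi(\omega):b\in\mathcal T(\omega)\},$$
with $\min\emptyset=\infty$. Compactness and the closed graph show that the minimum is attained and that $\check I_\xi$ is lower semicontinuous. Sanov's bound gives $e_\xi(\bar\beta;C)\ge\min_C\check I_\xi$. Since $|\check\beta-\bar\beta|\le n^{-1/5}$, the same bound for $\check\beta$ follows by using shrinking closed neighborhoods of $C$.

(i) For $b\in\mathcal T(\omega)$ we have $F(b,\theta)\ge V(\omega)\ge0$. Now use (S6).

(ii) Suppose that $b\notin\{\beta,0\}$, $b\in\mathcal T(\omega)$ and $J_\xi(\omega)=I_\xi(b)$. By Lemma S1, $L(b)=F(b,\theta)=0$, and $\mu$ is equivalent to $P$. From $L(b)=0$ we get $S(b)=0$, so $F(b,\vartheta)=D(W_{b,\vartheta})$.

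Therefore $\theta$ is active, and every active $\vartheta$ has $\sigma=\pi$. In particular, $W_{b,\vartheta}-W_{b,\theta}$ is constant $P$-almost surely. By Lemma S2(i), the compact convex hull of the active vectors $t-b$ does not contain $0$.

By (S3), every active point has $\nabla_bF=H_Q(t-b)$, where $H_Q=Q_X[A''(z^Tb)zz^T]$. This matrix is positive definite, because $Q_X=(1-\sigma)\mu$ is equivalent to $P$. Let $u\neq0$ minimize $u^TH_Qu$ over the convex hull. Then $b+u\in B$, and every active point satisfies
$$u^TH_Q(t-b)\ge u^TH_Qu>0.$$
By Danskin's theorem, $\min_\vartheta F$ increases in the feasible direction $u$. This contradicts $b\in\mathcal T(\omega)$.

For the tail statement, let $b$ minimize $\check I_\xi$ on the tail. If $b\ne0$, then $\check I_\xi(b)>I_\xi(b)\ge e^0_\xi$. If $b=0$, then $b$ is interior to the tail, because $\epsilon\ne-v^T\beta$. Monotonicity along rays then gives $I_\xi(0)>e^0_\xi$.

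(iii) Let $\omega^*=(P\otimes p_\beta,G_u)$, so that $J_\xi(\omega^*)=0$. At $\omega^*$, inequality (S6) gives $\min_\vartheta F(b,\vartheta)\le-I_\xi(b)$, and this minimum is zero at $b=\beta$. The population ETM criterion is, up to a constant, $-L(t)-D(W_{t,\vartheta})$. It vanishes at $\theta$, and $L(t)$ is at least a positive multiple of $|t-\beta|^2$. Thus both population criteria separate $\beta$ quadratically.

Both empirical criteria converge uniformly at rate $O_p(n^{-1/2})$, because Lipschitz classes indexed by a bounded Euclidean set are Donsker (van der Vaart, 1998, Example 19.7). Hence $\bar\beta-\beta$ and $\hat\beta-\beta$ are $O_p(n^{-1/4})$. The claim follows from (4). ∎

### I.4 Proofs of Lemmas S1 and S2

**Proof of Lemma S1.** At a maximizer $b$ of the logistic likelihood under $Q$, $(b-t)^TS(b)\ge0$ for all $t\in B$. Since $D\ge0$, we get $V\ge0$.

Next, $K_{b,\beta}=A(z^T\beta)-A(z^Tb)-p_bz^T(\beta-b)$. Therefore
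$$\log\frac{d(P^{(b)}\otimes p_b)}{d(P\otimes p_\beta)}=I_\xi(b)+(y-p_b)z^T(b-\beta).$$
Together with the chain rule for relative entropy, this gives (S5).

For (S6), regard $(Q_X,\gamma R)$ and $(P^{(b)},\gamma G_u)$ as measures on two copies of $\mathcal X$. Put $\nu=P^{(b)}+\gamma G_u$. Conditioning on $x$ shows that the last two terms of (S5) sum to
$$(1+\gamma)\,\mathrm{KL}\Big(\frac{\mu}{1+\gamma}\Big\|\frac{\nu}{1+\gamma}\Big)+\mu\Big[\mathrm{kl}\Big(\pi\Big\|\frac{\gamma\,dG_u}{d\nu}\Big)\Big].$$
By (2), $\gamma\,dG_u/d\nu=A'(c+W_{b,\theta})$ for some $c$. The second term is thus at least $D(W_{b,\theta})$. The first is nonnegative and vanishes only if $\mu=\nu$. ∎

**Proof of Lemma S2.** Each assumed identity holds on an open set, and so on all of $\mathbb R^d$ by analyticity. The function $A^{(j)}$, $j\geq1$, is meromorphic, with poles of exact order $j$ at the infinitely many nonreal solutions of $e^u=-1$.

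(i) The identity is
$$A(z^Tt+\zeta)-A(z^T\beta+\delta)=A'(z^Tb)\,z^T(t-\beta)+\text{const}.$$
If $b_1\ne0$, restrict it to any line $x=x_0+sb_1$ and differentiate in $s$. The left side then has at most simple poles. The right side has double poles unless the affine function $z^T(t-\beta)$ vanishes at every pole of $A'(z^Tb)$. So this function vanishes on the line. As $x_0$ is arbitrary, $t=\beta$.

If $b_1=0$ and $b_0\ne0$, put $p=A'(b_0)\ne1/2$ and $\varphi(u)=\max(u,0)-pu$. Take $x=sw$, divide by $s$, and let $s\to\infty$. This gives $\varphi(w^Tt_1)=\varphi(w^T\beta_1)$ for all $w$. Since $\varphi(u)-\varphi(-u)=(1-2p)u$, we get $t_1=\beta_1$.

(ii) On any line $x_0+s\beta_1$, the triple poles force $g_3$ to have infinitely many zeros. Hence $g_3=0$. The double poles then force $g_2=0$, and the simple poles force $a'=0$. ∎

## II Technical details for Section 3.3

### II.1 Preparation

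Lemma S2(ii) gives $\tau>0$. In this section, $A'$, $A''$ and $A'''$ without arguments are evaluated at $z^Tb$. Remainders are uniform in $x$. For $\vartheta=(b+h,\zeta)$ with $(h,\zeta)\to0$, Taylor expansion of (1) gives
$$W_{b,\vartheta}=\zeta A'+\tfrac12A''(z^Th)^2+\tfrac16A'''(z^Th)^3+O(|h|^4+|\zeta||h|+\zeta^2).\tag{S7}$$
Here and below, $A''(z^Th)^2$ is the product of $A''$ and $(z^Th)^2$, and similarly for related terms.

Let $\|\cdot\|$ denote standard deviation under $\mu/(1+\gamma)$. Suppose that $b\to\beta$ and $\mu/(1+\gamma)\to P$ weakly. By Lemma S2(ii) and convergence of finite Gram matrices, there is $c_0>0$ such that eventually
$$\|A''\,z^TEz+a'A'\|\ge c_0(|E|+|a'|)\tag{S8}$$
for all symmetric matrices $E$ and real $a'$, where $|E|$ is the Frobenius norm.

### II.2 Proof of Proposition 3(i)

We write $\epsilon$, $\Gamma$, $e^0$, $I$ and $J$ for the quantities at the $k$th term of the local sequence. Since $\Gamma\ge0$, it suffices to treat subsequences with $\Gamma=O(\epsilon^6)$.

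By Section I.3, there are $b$ in the tail and $\omega$ with $b\in\mathcal T(\omega)$ and $J(\omega)\le e^0+\Gamma$. By (S6),
$$0\le V(\omega)\le F(b,\theta_k)\le\Gamma,\qquad e^0\le I(b)\le e^0+\Gamma.\tag{S9}$$
Put $h_0=\beta_k-b$. The quadratic expansion of $I$ and the second part of (S9) give
$$h_0=\mp\,\epsilon\,\frac{H^{-1}v}{v^TH^{-1}v}+o(\epsilon).$$
Also $J(\omega)\to0$, so $\omega\to(P\otimes p_\beta,P)$ by Pinsker's inequality. We will show that $V(\omega)\ge\{c_*-o(1)\}\epsilon^6$.

*Step 1: the score is negligible.* At the limiting $\omega$ and $b=\beta$, a point $\vartheta$ is active only if $W_{\beta,\vartheta}$ is constant. Lemma S2(i) gives $t=\beta$, and then $\zeta=0$ because $\eta$ is nonconstant. By continuity, all active points along the sequence tend to $(\beta,0)$.

Eventually $b$ is interior to $B$. By Danskin's theorem, $0$ lies in the convex hull of the active gradients $\nabla_bF$. Hence there are at most $d+2$ active points $\vartheta_i=(b+h_i,\zeta_i)$, $i\geq1$, and probability weights $w_i$ with
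$$\sum_iw_i\nabla_bF(b,\vartheta_i)=0 .$$
Write $S=S(b)$, $W_i=W_{b,\vartheta_i}$ and $D_i=D(W_i)$, and let $\sigma_i$ be the fitted function in (S2). A bar denotes an average with weights $w_i$.

Each $b+h_i$ is interior to $B$, so (S4) vanishes at $\vartheta_i$. The factor in braces in (S4) is $o(1)$. By (S2), $|S|=o(1)\sqrt{D_i}$ for each $i$, and hence $|S|=o(1)\bar D^{1/2}$. By (S3),
$$H_Q\bar h=-S+\sum_iw_i\,\mu[(\sigma_i-\pi)A''zz^T]h_i .$$
Since $H_Q\to H$ and $h_i\to0$, we also have $|\bar h|=o(1)\bar D^{1/2}$. Averaging the equations $V=D_i-h_i^TS$ now gives $V=\{1+o(1)\}\bar D$. With (S9), this yields
$$\bar D=O(\epsilon^6),\qquad S=o(\epsilon^3),\qquad\bar h=o(\epsilon^3).\tag{S10}$$

*Step 2: the active points lie near two mirror images.* Put $W_0=W_{b,\theta_k}$. Then
$$D(W_0)=F(b,\theta_k)+h_0^TS=o(\epsilon^4),\qquad D_i=V+h_i^TS=o(\epsilon^4+|h_i|^4).$$
All fitted logits are uniformly bounded. Thus (S2) and the triangle inequality imply $\|W_i-W_0\|=o(\epsilon^2+|h_i|^2)$. By (S7), (S8) and $\delta_k=o(\epsilon^2)$,
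$$|h_ih_i^T-h_0h_0^T|+|\zeta_i|=o(\epsilon^2+|h_i|^2).$$
It follows that $h_i=s_ih_0+o(\epsilon)$ for signs $s_i=\pm1$, and that $\zeta_i=o(\epsilon^2)$.

*Step 3: the fitted tilts cannot all be close.* Let $g_i=\operatorname{logit}\sigma_i$. Then $g_i\to\log\gamma$ uniformly, and
$$\sum_iw_i\,\mathrm{kl}(\pi\|\sigma_i)=\mathrm{kl}\{\pi\|A'(\bar g)\}+\sum_iw_iA(g_i)-A(\bar g).$$
Drop the first term on the right, expand $A$ about $\bar g$, and integrate against $\mu$. Since $(1+\gamma)A''(\log\gamma)=\lambda$,
$$\bar D\ge\Big\{\frac\lambda2-o(1)\Big\}\sum_iw_i\|W_i-\bar W\|^2.\tag{S11}$$

Put $m=\sum_iw_is_ih_i$, $u_i=s_ih_i-m$ and $U^2=\sum_iw_i|u_i|^2$. Then $m=h_0+o(\epsilon)$, $u_i=o(\epsilon)$ and $\bar u=0$. By (S7),
$$W_i-\bar W=A''(z^Tm)(z^Tu_i)+(\zeta_i-\bar\zeta)A'+\frac{s_i-\bar s}6A'''(z^Th_0)^3+O(|u_i|^2+U^2)+o(\epsilon^3).\tag{S12}$$
Apply (S8) with $E=(mu_i^T+u_im^T)/2$, for which $|E|\ge|m||u_i|/\sqrt2$. With (S10) and (S11), this gives $\epsilon U\le O(\epsilon^3)+o(\epsilon)U$. Hence $U=O(\epsilon^2)$.

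Now $\sum_iw_is_iu_i=\bar h-\bar s\,m$, so $\bar s=O(\epsilon)$. Multiply (S12) by $w_is_i$ and sum. Using (S10),
$$\sum_iw_is_i(W_i-\bar W)=\tfrac16A'''(z^Th_0)^3-\bar sA''(z^Th_0)^2+a'A'+o(\epsilon^3)$$
for a scalar $a'$, which is zero in case M1. By (5) and convergence of the Gram matrices, the right side has standard deviation at least $\{\tau/6-o(1)\}\epsilon^3$. By the Cauchy–Schwarz inequality, its variance is at most $\sum_iw_i\|W_i-\bar W\|^2$. Therefore (S9) and (S11) give
$$\Gamma\ge V=\{1+o(1)\}\bar D\ge\{\lambda\tau^2/72-o(1)\}\epsilon^6.\qquad∎$$

### II.3 Proof of Proposition 3(ii) and (iii)

We construct a second parameter value on the opposite side of the error threshold, and one sampling law that is nearly least favorable for both values.

*The second parameter value.* For small $\epsilon$, let $b$ minimize $I_\xi$ on the tail. Then
$$v^T(b-\beta)=\epsilon,\qquad z^T(b-\beta)=\epsilon f+o(\epsilon),\qquad\nabla I_\xi(b)=\alpha v\ \text{ for some }\alpha>0 .$$
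Let $(a,a')$ attain the minimum in (5). Define $\theta'=(\beta',\delta')$ and $\epsilon'$ by
$$\beta'=b+(1-a\epsilon/3)(b-\beta),\qquad\delta'=-a'\epsilon^3/3,\qquad\epsilon'=(1-a\epsilon/3)\epsilon .$$
By (S7), the function $\phi=W_{b,\theta'}-W_{b,\theta}$ satisfies
$$\phi=\frac{\epsilon^3}3\{A'''f^3-aA''f^2-a'A'\}+o(\epsilon^3).$$
Thus $\operatorname{var}_P\phi=\{\tau^2/9+o(1)\}\epsilon^6$.

Let $dP'\propto\exp(K_{b,\beta'}-\lambda\phi)\,dP^{(b)}$ and $\xi'=(\theta',P')$. Then $P'\to P$. By (2) and $G_u=P$,
$$dP'^{(b)}\propto e^{-\lambda\phi}dP^{(b)},\qquad dG_u'\propto e^{(1-\lambda)\phi}dP .$$
The tail for $(\xi',-v,\epsilon')$ is $\{t:v^Tt\le v^Tb\}$. By (S1),
$$\nabla I_{\xi'}(b)=-(1-a\epsilon/3)\alpha v+O(\epsilon^4).$$
The function $I_{\xi'}$ is uniformly strongly convex on a fixed neighborhood of $\beta$, which contains its minimizer on this tail. So, for some $c_1>0$, that minimizer $t$ satisfies
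$$I_{\xi'}(t)\ge I_{\xi'}(b)-O(\epsilon^4)|t-b|+c_1|t-b|^2 .$$
Consequently,
$$e^0_{\xi'}(-v,\epsilon')\ge I_{\xi'}(b)-O(\epsilon^8).\tag{S13}$$

*The common sampling law.* Fix $s\in\mathbb R$. Define $\omega=(Q,R)$ by
$$dQ_X\propto e^{-\lambda\phi/2}dP^{(b)},\qquad dR\propto e^{(1-\lambda)\phi/2}dP,\qquad q=p_{\,b+s\epsilon^5H^{-1}v}.$$
Then $L(b)=O(\epsilon^{10})$ and $S(b)=s\epsilon^5v+o(\epsilon^5)$.

Tilting a law by a uniformly small function $\psi$ has relative entropy $\frac12\operatorname{var}\psi+O(\sup|\psi|^3)$. Under either $\xi$ or $\xi'$, the last two terms of (S5) therefore sum to
$$\tfrac18\{\lambda^2+\gamma(1-\lambda)^2\}\operatorname{var}_P\phi+o(\epsilon^6)=c_*\epsilon^6+o(\epsilon^6),$$
because $\lambda^2+\gamma(1-\lambda)^2=\lambda$. Hence
$$J_\xi(\omega)=I_\xi(b)+\{c_*+s+o(1)\}\epsilon^6,\qquad J_{\xi'}(\omega)=I_{\xi'}(b)+\{c_*-s+o(1)\}\epsilon^6 .$$

*Conclusion.* Let $T$ be any estimator. Under $\omega$, one of the events $\{v^TT\ge v^Tb\}$ and $\{v^TT\le v^Tb\}$ has probability at least $1/2$ for infinitely many $n$. By change of measure and (S13), for each small $\epsilon$ at least one of the following holds:
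$$\Gamma_\xi(T;v,\epsilon)\le\{c_*+s+o(1)\}\epsilon^6,\qquad\Gamma_{\xi'}(T;-v,\epsilon')\le\{c_*-s+o(1)\}\epsilon^6 .$$
Taking $s=0$ proves (ii), since $\epsilon'/\epsilon\to1$ and $\delta'=O(\epsilon^3)$. If all gains are nonnegative and $s>c_*$, the second alternative fails for small $\epsilon$. Letting $s\downarrow c_*$ proves (iii). ∎

## III Technical details for Section 4

### III.1 Proof of Proposition 4(i)

In case M1, a semi-supervised estimator is a supervised estimator based on $N$ observations that ignores $N-n$ of the labels. Apply Proposition 1(ii) with sample size $N$. ∎

### III.2 Proof of Proposition 4(ii)

On $C\cap B$, $K_{b,\beta}(M)\to\infty$ uniformly, while $K_{b,\beta}(0)\geq0$ vanishes at $b_0=0$. Hence $e_\xi(\hat\beta;C)=e^0_\xi\to\log2$. Since $\check\beta$ is consistent, part (i) gives the required upper bound for its exponent.

For the lower bound, let $M\to\infty$. Take any $\omega$ and $b\in\mathcal T(\omega)\cap C$ with $J_\xi(\omega)$ bounded. It suffices to show that $Q_X(M)\to0$ and $R(M)\to0$, because then
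$$J_\xi(\omega)\ge\mathrm{KL}(Q_X\|P)+\gamma\,\mathrm{KL}(R\|P)\to(1+\gamma)\log2 .$$
We identify $\vartheta=(t,0)$ with $t$, so that $W_{b,t}=K_{b,t}$. Put
$$q_y=Q(x=M,y),\qquad p=p_b(M),\qquad r=q_1(1-p)-q_0p .$$
The slope component of $S(b)$ is $Mr$, and $r\le1-p\le e^{1-M/2}$.

*The labeled mass at $M$ vanishes.* The true probability of $(x,y)=(M,1)$ tends to zero and $J_\xi$ is bounded, so $q_1\to0$. For $t=(b_0,1/4)^T$, $W_{b,t}\to0$ and $D(W_{b,t})$ is bounded. The inequality $F(b,t)\ge0$ then gives $r\ge-O(1/M)$. Thus $q_0\to0$.

*The unlabeled mass at $M$ vanishes.* Suppose instead that $R(M)$ is bounded away from zero along a subsequence. Then $\pi(M)\to1$.

First, every active $t$ satisfies $\sigma(M)\le\pi(M)$. To see this, suppose the contrary and consider $t_a=b+a(t-b)$. At $a=0$, the fitted value is $\lambda<\pi(M)$. So it equals $\pi(M)$ for some $a\in(0,1)$. By (S2), the fit is then exact at both points of $\mathcal X$, and $D(W_{b,t_a})=0$. It follows that
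$$0\le F(b,t_a)=a(b-t)^TS(b)\le(b-t)^TS(b)<F(b,t),$$
which contradicts the activity of $t$. Thus $\mu(M)\{1-\sigma(M)\}\ge Q_X(M)\ge q_1$.

Decreasing $b_1$ is feasible. By Danskin's theorem, some active $t$ therefore has $\partial F/\partial b_1\ge0$. With $u=(1,M)(t-b)$, formula (S3) gives
$$-u\,p\,\mu(M)\{1-\sigma(M)\}\le q_1 .$$
Hence $u\ge-1/p\ge-2$. Both logits at $x=M$ are then at least $M/2-3$, so $W_{b,t}(M)=O(M^2e^{-M/2})$. In particular, $W_{b,t}(M)-W_{b,t}(0)\le o(1)$.

The value $D(W)$ depends only on $w=W(M)-W(0)$, and its derivative in $w$ is $\mu(M)\{\sigma(M)-\pi(M)\}$. For $w\le1$, (S2) gives $\sigma(M)\le A'(1+\log\gamma)<1$. The derivative is therefore eventually at most $-c_2$ on this range, for some $c_2>0$.

Keep $t_0$ fixed and lower $t_1$ until $w=1$. This is possible within $B$, since $W(0)$ is bounded and $W(M)\to\infty$ at slope $-1$. Call the resulting point $t'$. For large $M$,
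$$F(b,t')-F(b,t)\le2Me^{1-M/2}-c_2\{1-o(1)\}<0 .$$
This contradicts the activity of $t$. Hence $R(M)\to0$. ∎
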